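\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Maximal Bernstein-type Inequalities and Strassen's Law under Absolute Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a strictly stationary, absolutely regular sequence of real random
variables and a regular norming such as $\sqrt{2n\log\log n}$. We show that a
maximal Bernstein-type inequality on events of probability close to one, the
bounded law of the iterated logarithm and Strassen's functional law are
equivalent, and that they imply an almost sure invariance principle. No moment
condition and no mixing rate is assumed.

\textit{AMS Subject Classification:} MSC 60E15; MSC 60F15; MSC 60F17; MSC 60G10.
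\end{abstract}

\section{Introduction}

Given real random variables $X_i$ and integers $k\le l$, write
$S(k,l)=X_k+\dots+X_l$ and $M(k,l)=\max_{k\le i\le l}|S(k,i)|$, and abbreviate
$S_n=S(1,n)$, $M_n=M(1,n)$, $S_0=0$. Many dependent sequences obey a
Bernstein-type inequality
\begin{equation}\label{bern}
P\{|S(m+1,m+n)|>t\}\le A\exp\left\{-\frac{at^2}{n+g_n(t)}\right\},
\qquad m\ge0,\ n\ge1,\ t>0,
\end{equation}
with constants $A,a>0$. Kevei and Mason \cite{KM2} proved that such an
inequality passes to the maximum, whatever the dependence.

\begin{thm}\label{T1}
Let $g_1\le g_2\le\dots$ be non-negative non-decreasing functions on
$(0,\infty)$ such that $\inf\{t^2/(g_n(t)\log t):g_n(t)>\rho n\}\to\infty$ for
each $0<\rho<1$. If \eqref{bern} holds, then for each $0<c<a$ there is a $C$
with
\begin{equation}\label{maxbern}
P\{M(m+1,m+n)>t\}\le C\exp\left\{-\frac{ct^2}{n+g_n(t)}\right\},
\qquad m\ge0,\ n\ge1,\ t>0.
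\end{equation}
\end{thm}

Put $Lx=\log\max(x,e)$ and $LLx=L(Lx)$. In \cite{KM1}, where
$g_n(t)=bt^\gamma$, the maximal inequality is used to obtain the bounded law of
the iterated logarithm (LIL) $\limsup|S_n|/\sqrt{nLLn}\le a^{-1/2}$, and it is
pointed out that equality can fail. We ask how much is lost in this step. Can a
maximal Bernstein-type inequality be recovered from the bounded LIL? And do
these upper bounds force an exact law?

We allow normings $b_n=\sqrt{n\varphi(n)}$, where
\begin{equation}\label{norm}
\varphi:(0,\infty)\to(0,\infty)\ \text{is non-decreasing and}\quad
\lim_{x\to\infty}\frac{\varphi(xLLx)}{\varphi(x)}=1 .
\end{equation}
This includes $\varphi(x)=2LLx$ and $\varphi(x)=(Lx)^p(LLx)^q$ with
$p,q\ge0$. Set
\[
\Lambda=\limsup_{n\to\infty}|S_n|/b_n .
\]
Let $f_n\in C[0,1]$ be the polygonal line with $f_n(i/n)=S_i/b_n$. Strassen's
set $\mathcal K$ consists of the absolutely continuous $f$ with $f(0)=0$ and
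$\int_0^1f'^2\le1$; see \cite{St}. Exact laws are known in two kinds of
situation.

\head{Example 1.} For i.i.d.\ variables, Einmahl \cite{Ei} showed that
$\Lambda<\infty$ implies the functional LIL with limit set $\Lambda\mathcal K$,
for a wider class of normings than \eqref{norm}. For Harris recurrent Markov
chains, regeneration reduces the LIL to the independent case; see Chen
\cite{Ch}.

\head{Example 2.} For mixing sequences without such structure, the functional
laws known to us assume both moments and a mixing rate. Rio's condition
\cite{Ri} for strongly mixing sequences reads $\sum\alpha(n)<\infty$ in the
bounded case. Bradley \cite{Br1} assumes bounded moments of order $2+\delta$
for the normalized sums, and that $\alpha(n)$ decays like a sufficiently large
power of $1/\log n$. Shao \cite{Sh} uses logarithmic rates of $\phi$- or
$\rho$-mixing. Without a rate, Berkes and Philipp \cite{BP2} extended LIL
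results of Kesten and of Kuelbs and Zinn to $\phi$-mixing sequences.

\medskip
We answer both questions for all stationary absolutely regular sequences. For a
strictly stationary sequence $(X_i)_{i\in\mathbb Z}$, let $\beta(r)$ be the
total variation distance (the supremum over events) between the joint law of
$(X_i)_{i\le0}$ and $(X_i)_{i\ge r}$ and the product of their laws. The
sequence is \emph{absolutely regular} if $\beta(r)\to0$. This class contains
the $\phi$-mixing sequences and all functions of stationary aperiodic Harris
chains; see \cite{Br2}.

\begin{thm}\label{T2}
Let $(X_i)$ be a strictly stationary, absolutely regular sequence of real
random variables, and assume \eqref{norm}. Then $\Lambda$ is a.s.\ constant,
and the following are equivalent.
\begin{itemize}
\item[(a)] There are constants $c,C>0$ and numbers $k_j>0$ with
$\sum_je^{-k_j}<\infty$ such that for every $\delta>0$ some event $\Gamma$ with
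$P(\Gamma)>1-\delta$ satisfies, for all large $j$ and all $t\ge0$,
\begin{equation}\label{restr}
P\big(\Gamma\cap\{M_{2^j}>t\}\big)\le C\exp\left\{-\frac{c\,k_jt^2}{b_{2^j}^2}\right\}.
\end{equation}
\item[(b)] $\Lambda<\infty$.
\item[(c)] For some constant $0\le\lambda<\infty$, a.s.\ $\{f_n\}$ is
relatively compact in $C[0,1]$ and its set of limit points is
$\lambda\mathcal K$.
\end{itemize}
In this case $\lambda=\Lambda$, and there are a positive slowly varying function
$h$ and, on an extended probability space, a standard Brownian motion $W$ such
that
\begin{equation}\label{asip}
S_n-W(nh(n))=o(b_n)\quad\text{a.s.}
\end{equation}
\end{thm}

When $b_n=\sqrt{2nLLn}$, $k_j=2\log(j+2)$ and $\Gamma$ is the whole space,
\eqref{restr} is \eqref{maxbern} with $g_n=0$, up to the constants. The event
$\Gamma$ cannot be dropped, as centered i.i.d.\ variables with finite variance
and polynomial tails show. Note also that (b) forces
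$\limsup S_n/b_n=-\liminf S_n/b_n$.

After the proof we deduce that, for stationary absolutely regular sequences,
the hypotheses of Theorem \ref{T1} and $ES_n^2/n\to\sigma^2$ give Strassen's
invariance principle with variance $\sigma^2$. We also show that the quadratic
exponent in \eqref{bern} is needed for this.

The deviations that matter in the LIL can be far less probable than
$\beta(n)$, so the usual additive coupling error is too large. We compare the
joint law of past and future with the product law within a \emph{factor} of two,
on a decreasing family of events. Because the family decreases, the mass lost at
successive dyadic scales is summable, and this takes the place of a mixing rate.
We borrow the successive coupling of blocks from Berkes and Philipp \cite{BP1},
in the form of the conditional quantile transform used by Merlev\`ede and Rio
\cite{MR}. The passage from Schilder's theorem to Strassen's is classical
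\cite{DS}.

\section{Proof of Theorem \ref{T2}}

We work on $\R^{\mathbb Z}$ with the shift $T$, write
$\F_k^l=\sigma(X_i:k\le i\le l)$, and say that an event $E$ \emph{occurs at} $u$
if $T^u\omega\in E$. Absolute regularity implies ergodicity, so the invariant
variable $\Lambda$ is constant. It equals $\limsup M_n/b_n$.

Throughout, $r$ is a large integer parameter. The positive constants $c,C$ may
change from line to line but never depend on $r$. The meaning of ``large $n$''
may depend on $r$. Let $Q$ be the law on $\F_{-\infty}^0\vee\F_{r+1}^\infty$
under which these two $\sigma$-fields are independent and each has its law
under $P$. Choose $R=R(r)$ with $P\{|S_r|>R\}\le1/r$.

Call $(k_j)_{j\ge0}$ \emph{regular} if
\[
0<k_j\le2\log(j+2),\qquad |k_{j+1}-k_j|\le1,\qquad \sum_je^{-k_j}<\infty .
\]
Any sequence in $(0,\infty]$ with $\sum e^{-k_j}<\infty$ has the regular
minorant $\min_i\{\min(k_i,2\log(i+2))+|i-j|\}$. For a regular sequence put
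\[
k(n)=k_j\quad(2^j\le n<2^{j+1}),\qquad s(n)=b_n/\sqrt{k(n)} .
\]
Then $k(n)\to\infty$. Iterating \eqref{norm} and using the Lipschitz property,
we get
\begin{equation}\label{rv}
\frac{s(n')}{s(n)}\sim\frac{b_{n'}}{b_n}\sim\sqrt{\frac{n'}{n}}
\qquad\text{uniformly for } k(n)^{-2}\le n'/n\le k(n)^2 .
\end{equation}
In particular $s$ is regularly varying with index $1/2$. Statement (a) is thus
equivalent to the existence of a regular sequence and events $\Gamma_r$ with
$P(\Gamma_r)\to1$ such that
\begin{equation}\label{a2}
P\big(\Gamma_r\cap\{M_n>ys(n)\}\big)\le Ce^{-cy^2}
\qquad\text{for large $n$ and all }y\ge0 .
\end{equation}

When $\Lambda<\infty$ we put $K=\Lambda+1$ and choose $n_r$ so that
\[
D_n=\{M_m\le Kb_m\text{ for }n_r\le m\le n\},\qquad D=\bigcap_nD_n
\]
satisfy $P(D)\ge1-1/r$.

\head{Part 1: (b) implies (a).} We show that if a block sum were large too
often, then joining many such blocks would violate the bounded LIL.

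\head{Step 1. Blocks that can be joined.} Let $P'(E)=P(E\cap\{|S_r|\le R\})$
and $\mathcal H_l=\F_{1-l}^0\vee\F_{r+1}^{r+l}$. Let $H_l^0\in\mathcal H_l$ be
the positive set in a Hahn decomposition of $2P'-Q$ on $\mathcal H_l$, and put
$H_l=H_1^0\cap\dots\cap H_l^0$. Then
\begin{equation}\label{low}
P'(E)\ge\tfrac12Q(E\cap H_l),\qquad E\in\mathcal H_l .
\end{equation}
Splitting $H_l^c$ according to the first $H_i^0$ that fails gives
$Q(H_l^c)\ge2P'(H_l^c)$. Since $P'\ge Q-\beta(r)-1/r$ on every event, it follows
that
\[
Q(H_l^c)\le\eta_r:=2\beta(r)+2/r .
\]
Let $\mu_l$ be the law of $(X_1,\dots,X_l)$. Regard $H_l$ as a subset of
$\R^l\times\R^l$ and define
\begin{align*}
U_l&=\big\{x\in\R^l:\mu_l\{z:(z,x)\in H_l\}\ge7/8\big\},\\
V_l&=\big\{x\in\R^l:\mu_l\{z:(x,z)\in H_l\}\ge7/8\big\}.
\end{align*}
Each has $\mu_l$-measure at least $1-8\eta_r$, so we may assume
$\mu_l(U_l\cap V_l)\ge3/4$. By \eqref{low} and Fubini's theorem, for Borel sets
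$A\subset U_l$ and $B\subset\R^l$,
\begin{equation}\label{join}
P'(B\times A)\ge\tfrac12\big(\mu_l(B)-\tfrac18\big)\mu_l(A).
\end{equation}

The events $\{(X_1,\dots,X_l)\in U_l\}$ and $\{(X_{1-l},\dots,X_0)\in V_l\}$
decrease in $l$, because $H_l$ does. Let $\Gamma^0$ be the intersection of all
of them with $D$. Let $\Gamma_r\subset\Gamma^0$ be the event that, for every
$d\ge1$, $\Gamma^0$ occurs at no fewer than half of the points $0,\dots,d-1$. By
the maximal ergodic inequality,
\[
P(\Gamma_r^c)\le2(1-P(\Gamma^0))\le32\eta_r+2/r\to0 .
\]

The function $\Psi(l)=Q(H_l)+\mu_l(U_l)+P(D_l)$ is non-increasing. Put
\begin{align*}
e_j&=\Psi(2^j)-\Psi(2^{j+1}),\\
e_j'&=2^jP\{\Gamma_r\text{ occurs at $0$ and at none of }1,\dots,2^j\}.
\end{align*}
Both sequences are summable, the second by Kac's formula for the mean return
time. Countably many summable sequences are eventually dominated by a single
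one. Hence there is one regular sequence $(k_j)$ such that, for every $r$,
\begin{equation}\label{dom}
e_j+e_j'\le e^{-k_j}\qquad\text{for large }j .
\end{equation}
We prove \eqref{a2} for this sequence.

\head{Step 2. A bound for one sum.} Let $l$ be large, $k=k(l)$,
$1\le y\le K\sqrt k$ and $t=ys(l)$. Suppose that $A\subset U_l\cap V_l$, that
$\mu_l(B)\ge1/2$, and that the sum of the coordinates is at least $t$ on $A$ and
at least $-t/2$ on $B$. We claim that
\begin{equation}\label{claim}
\mu_l(A)\le16\exp\{-2^{-12}K^{-2}y^2\}.
\end{equation}

Put $q=\lfloor2^{10}K^2k/y^2\rfloor+1\le2^{11}K^2k/y^2$ and $n=4ql$. For
$i\le q$ let $E_i$ be the event that $X_1,X_2,\dots$ begins with the pattern
$ABAB\dots A$ containing $i$ copies of $A$. In a pattern, consecutive blocks are
separated by $r$ terms whose sum has absolute value at most $R$. For $l\ge r$
these patterns have length at most $n$.

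For $i<q$, shift $E_i$ so that it ends at $0$, and let $F$ be the event that the
pattern $BA$ starts at $r+1$. By \eqref{low},
\[
P(E_{i+1})=P'(E_i\cap F)\ge\tfrac12Q(E_i\cap F\cap H_l)-\tfrac12Q(H_l\setminus H_n).
\]
Fix a past in $E_i$. Its last block $x$ lies in $V_l$, so
$B_x=\{z\in B:(x,z)\in H_l\}$ has measure at least $3/8$. By \eqref{join}, the
pattern $B_xA$ has probability at least $\mu_l(A)/8$. Therefore
$Q(E_i\cap F\cap H_l)\ge P(E_i)\mu_l(A)/8$, and iteration gives
\[
P(E_q)\ge(\mu_l(A)/16)^q-Q(H_l\setminus H_n).
\]
Regard $E_q$ as a subset of $\R^n$. Its first block lies in $U_l$, so
\[
\mu_n(E_q\cap U_n)\ge P(E_q)-\big(\mu_l(U_l)-\mu_n(U_n)\big).
\]

For large $l$ the sum over the whole pattern is at least
\[
qt/2-2qR\ge qt/4>8K\sqrt q\,b_l\ge2Kb_{3n},
\]
where the last inequality comes from \eqref{rv}. Thus $D_{3n}$ fails if
$(X_{n+r+1},\dots,X_{2n+r})\in E_q$. Applying \eqref{join} at length $n$ to the
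sets $D_n$ and $E_q\cap U_n$, we find
\[
P(D_n\setminus D_{3n})\ge\tfrac3{16}\,\mu_n(E_q\cap U_n).
\]
Together these three lower bounds yield
\[
(\mu_l(A)/16)^q\le6\big(\Psi(l)-\Psi(3n)\big).
\]
By \eqref{dom}, the right side is bounded by a sum of $O(\log k)$ terms, each at
most $e^{-k+O(\log k)}$. So it is at most $e^{-k/2}$ for large $l$, uniformly in
$y$, and \eqref{claim} follows. The same argument applies to the negatives of
the sums.

Fix $y_0\ge1$ for which the right side of \eqref{claim} is below $1/4$. Let $m$
be a median of $S_l$, and let $B$ be the set where the coordinate sum is at
least $m$. If $m\ge y_0s(l)$, then $A=B\cap U_l\cap V_l$ contradicts
\eqref{claim}. Treating the other sign likewise, we get $|m|<y_0s(l)$. Hence
this $B$ may be used in \eqref{claim} whenever $2y_0\le y\le K\sqrt k$, with $A$
the part of $U_l\cap V_l$ where the sum exceeds $t$. Also $|S_l|\le K\sqrt k\,s(l)$
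on $D$. We conclude that, for large $l$ and all $y\ge0$,
\begin{equation}\label{one}
P\{\Gamma^0\text{ occurs at $0$ and at }l,\ |S_l|>ys(l)\}\le Ce^{-cy^2}.
\end{equation}

\head{Step 3. Passing to the maximum.} For large $N$ we have $s(l)\le2s(N)$ for
all $l\le N$. So \eqref{one}, and the event $D$ for bounded $l$, give
\begin{equation}\label{expm}
E\big[1\{\Gamma^0\text{ occurs at $0$ and at }l\}\exp(cS_l^2/s(N)^2)\big]\le C,
\qquad0\le l\le N .
\end{equation}
Let $n=2^j$ be large, $p=\lceil\log_2k_j\rceil$ and $m=2^{j-p}$. Let $F$ be the
event that $\Gamma_r$ occurs at $0$ and that each of its occurrences in $[0,n]$
is followed by another within $m/2$ steps. By \eqref{dom},
\[
P(\Gamma_r\setminus F)\le2^{p+2}e'_{j-p-1}\le e^{-k_j/2}.
\]

On $F$, each dyadic subinterval of $[0,n)$ of length $m$ has an occurrence of
$\Gamma_r$ in its first half. Hence $\Gamma^0$ occurs at no fewer than a quarter
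of the points of each dyadic $I\subset[0,n)$ with $|I|\ge m$. Let $\bar S_I$ be
the average of $S_u$ over those points. If $I'$ is a half of $I$ and
$|I'|\ge m$, then Jensen's inequality and \eqref{expm}, summed over the pairs in
$I\times I'$, give
\[
E\big[1_F\exp\big(c(\bar S_I-\bar S_{I'})^2/s(|I|)^2\big)\big]\le16C .
\]
So outside a subset of $F$ of probability at most
$\sum_iC2^{i}e^{-c(y+i)^2}\le Ce^{-cy^2}$, all these pairs satisfy
\[
|\bar S_I-\bar S_{I'}|\le(y+i)s(|I|)\le2(y+i)2^{-i/2}s(n),\qquad|I|=2^{-i}n .
\]
Then every $\bar S_I$ with $|I|=m$ is within $C(y+1)s(n)$ of $\bar S_{[0,n)}$.

On $F$, the event $D$ occurs at most $m/2$ steps to the left of each such $I$,
or at its left end. So $S_u$ oscillates by at most $2Kb_{2m}\le Cs(n)$ on the
closure of $I$. Therefore, for some constant $C_1$,
\[
P\big(\Gamma_r\cap\{M_n>C_1(y+1)s(n)\}\big)\le Ce^{-cy^2}+e^{-k_j/2}.
\]
Since $\Gamma_r\subset D$, the left side vanishes if $C_1(y+1)\ge K\sqrt{k_j}$.
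The last term can thus be absorbed in the first by changing $c$ and $C$. This
proves (a).

\head{Part 2: (a) implies (b) and \eqref{asip}.} Assume \eqref{a2}. Take
$n=2^j$ and $y=\sqrt{k_j/c}$. The Borel--Cantelli lemma shows that
$\Lambda<\infty$ on $\Gamma_r$, hence a.s. By the ergodic theorem, every
$u\in[0,n]$ is preceded by an occurrence of $D$ at distance $o(n)$, uniformly in
$u$. So for each $\delta>0$,
\begin{equation}\label{equi}
\limsup_{n\to\infty}\ b_n^{-1}\max_{0\le u\le n}M(u+1,u+\lceil\delta n\rceil)
\le2K\sqrt\delta\quad\text{a.s.}
\end{equation}

\head{Step 4. Normal limits.} We show that there is a bounded sequence
$v(n)\ge0$ such that
\begin{equation}\label{slow}
v(n')-v(n)\to0\quad\text{whenever } n'\asymp n\to\infty,
\end{equation}
and such that the L\'evy distance $\pi_n$ between $N(0,v(n))$ and the
conditional law of $S_n/s(n)$ given $\F_{-\infty}^0$ tends to $0$ a.s.

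By \eqref{a2}, $S_n/s(n)$ is tight, and every subsequential limit $Z$ satisfies
$P\{|Z|>y\}\le Ce^{-cy^2}$. Let $\bar v$ bound the second moments of all these
limits. A sum of $o(n)$ consecutive terms is $o_P(s(n))$, and finitely many
blocks separated by growing gaps are asymptotically independent. Thus, if
$S_n/s(n)\Rightarrow Z$ along a subsequence and $n'/n\to q\in\mathbb N$, then
\begin{equation}\label{conv}
S_{n'}/s(n')\Rightarrow q^{-1/2}(Z_1+\dots+Z_q),
\end{equation}
with independent copies $Z_i$ of $Z$. It follows that $q(EZ)^2\le\bar v$ for all
$q$, so $EZ=0$. Now apply \eqref{conv} to $\lfloor n/q\rfloor$ along a further
subsequence. For every $q$, this represents $Z$ as a normalized sum of $q$
centered i.i.d.\ variables with uniformly bounded third absolute moments. By
Lyapunov's theorem $Z$ is normal, possibly degenerate. Choose
$v(n)\in[0,\bar v]$ to minimize the L\'evy distance from $N(0,v(n))$ to the law
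of $S_n/s(n)$. This distance tends to $0$.

For \eqref{slow}, pass to a subsequence with $n'/n\to\rho$, $v(n)\to v$ and
$v(n')\to v'$. If $\rho=p/q$ is rational, comparing both $n$ and $n'$ with
$\lfloor n/q\rfloor$ gives $v=v'$. In general, comparison with
$S_{\lfloor\rho'n\rfloor}$ for rational $\rho'>0$ gives
$|\sqrt{\rho'v}-\sqrt{\rho v'}|\le\sqrt{\bar v|\rho-\rho'|}$, and again $v=v'$.

Finally, let $\beta_r$ be the total variation distance between the law of
$(X_i)_{i>r}$ and its conditional law given $\F_{-\infty}^0$. Since
$S_r/s(n)\to0$, we have $\limsup\pi_n\le\beta_r$ a.s. As
$E\beta_r\le\beta(r)\to0$, we get $\pi_n\to0$ a.s.

\head{Step 5. Good points and cut points.} For $l>r$ let $G_{r,l}$ be the
positive set in a Hahn decomposition of $2Q-P$ on
$\F_{-\infty}^0\vee\F_{r+1}^l$. If $\xi,\xi'\ge0$ are measurable with respect to
$\F_{-\infty}^0$ and $\F_{r+1}^l$ respectively, then
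\begin{equation}\label{up}
E[\xi\xi'1_{G_{r,l}}]\le2\,E\xi\,E\xi' .
\end{equation}
Splitting at the first failure, as in Step 1, shows that
$P(\bigcap_lG_{r,l})\ge1-2\beta(r)$.

Next let $Y_{r,l}=\{P(\Gamma_r\mid\F_1^l)\ge1/2\}$. Doob's inequality gives
$P(\bigcap_lY_{r,l})\ge1-2P(\Gamma_r^c)$. Since
$P(E\cap Y_{r,l})\le2P(E\cap\Gamma_r)$ for $E\in\F_1^l$, \eqref{a2} gives
\begin{equation}\label{Y}
E\big[1_{Y_{r,l}}\exp(cS_l^2/s(l+r)^2)\big]\le C\qquad\text{for large }l .
\end{equation}

Let $G_r$ be the event on which all the $G_{r,l}$ hold, all the $Y_{r,l}$ occur
at $r$, $|S_r|\le R$, and $\pi_n\le1/r$ for $n\ge n_r'$. For suitable $n_r'$ we
have $P(G_r)\to1$. Choose positive $\varepsilon_r\to0$ with
$P(G_r^c)\le\varepsilon_r$ and with the following property. If a distribution
function $F$ is within L\'evy distance $1/r$ of $N(0,v)$, $v\le\bar v$, and $N$
is standard normal with distribution function $\Phi$, then
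\begin{equation}\label{quant}
P\{|F^{-1}(\Phi(N))-\sqrt v\,N|>\varepsilon_r\}\le\varepsilon_r .
\end{equation}
This is possible because weak convergence implies a.e.\ convergence of quantile
functions. We only use $r$ with $\varepsilon_r<1$.

For large $j$ let $\kappa_j$ be the power of $2$ in $[k_j,2k_j)$, and split
$[2^j,2^{j+1})$ into $\kappa_j$ windows of length $m_j=2^j/\kappa_j$. We take one
integer from the first half of each window and list these cut points as
$u_1<u_2<\dots$. Put $I_j=\{i:2^j\le u_i<2^{j+1}\}$ and $d_i=u_{i+1}-u_i$. Since
$m_{j+1}\le4m_j$, for $i\in I_j$ we have
\begin{equation}\label{d}
m_j/2\le d_i\le3m_j,\qquad s(d_i)\le Cb_{2^j}/\kappa_j .
\end{equation}
Define the density of $J\subset\mathbb N$ as $\limsup_j|J\cap I_j|/\kappa_j$.

Suppose a random set $J$ satisfies
\begin{equation}\label{count}
E\,\varepsilon_r^{-|J\cap I_j|}\le e^{3\kappa_j}\qquad\text{for large }j .
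\end{equation}
Then its density is a.s.\ at most $4/\log(1/\varepsilon_r)$, by Markov's
inequality and $\sum e^{-\kappa_j}<\infty$.

Now choose the cut points independently and uniformly in their half windows. By
the ergodic theorem, for a.e.\ fixed $\omega$ and large $j$, the probabilities
that $G_r$ fails at $u_i$, $i\in I_j$, add up to at most
$3\varepsilon_r\kappa_j$. So \eqref{count} holds for the set of these failures,
the expectation being over the cut points. By Fubini's theorem we can
\emph{fix} deterministic cut points such that a.s., for every $r$, the set
$\{i:G_r\text{ fails at }u_i\}$ has density at most $4/\log(1/\varepsilon_r)$.

\head{Step 6. Sums over sparse sets of blocks.} For $J\subset I_j$, the union of
the blocks $(u_i,u_{i+1}]$, $i\in J$, splits into maximal intervals $(u,u']$,
which we call the runs of $J$. Call $J$ admissible if $G_r$ occurs at the left
end of each run. We claim that a.s., for large $j$, every admissible
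$J\subset I_j$ satisfies
\begin{equation}\label{sparse}
\sum_{\text{runs}}|S(u+1,u')|\le C\sqrt{|J|/\kappa_j}\;b_{2^j}.
\end{equation}

Fix $J$, and attach to each run the $\F_{u+r+1}^{u'}$-measurable variable
\[
\xi_{u,u'}=1\{Y_{r,u'-u-r}\text{ occurs at }u+r\}
\exp\big(cS(u+r+1,u')^2/s(u'-u)^2\big).
\]
By \eqref{Y}, $E\xi_{u,u'}\le C$. Consider
\[
\Pi_J=\prod_{\text{runs}}\xi_{u,u'}\,1\{G_{r,u'-u}\text{ occurs at }u\}.
\]
The factors preceding the run $(u,u']$ are $\F_{-\infty}^u$-measurable. Applying
\eqref{up} to the runs from right to left gives $E\Pi_J\le(2C)^{\kappa_j}$, where
we take $C\ge1$. There are $2^{\kappa_j}$ sets $J$. By Markov's inequality and
the Borel--Cantelli lemma, a.s.\ $\max_J\Pi_J\le(4eC)^{\kappa_j}$ for large $j$.

If $J$ is admissible, all indicators in $\Pi_J$ equal one, and the omitted sums
$S(u+1,u+r)$ are bounded by $R$. Hence, for large $j$,
\[
\sum_{\text{runs}}S(u+1,u')^2/s(u'-u)^2\le C\kappa_j .
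\]
By \eqref{rv} and \eqref{d}, $\sum_{\text{runs}}s(u'-u)^2\le6s(2^j)^2|J|/\kappa_j$.
The Cauchy--Schwarz inequality now gives \eqref{sparse}.

\head{Step 7. The coupling.} Let $Z_i=S(u_i+1,u_{i+1})/s(d_i)$, and let $F_i$ be
its conditional distribution function given $\F_{-\infty}^{u_i}$. Take i.i.d.\
uniform variables $\zeta_i$ on $[0,1]$, independent of $(X_i)$, and set
\[
N_i=\Phi^{-1}\big((1-\zeta_i)F_i(Z_i-)+\zeta_iF_i(Z_i)\big),\qquad
\Delta_i=Z_i-\sqrt{v(d_i)}\,N_i .
\]
Let $\mathcal G_i=\F_{-\infty}^{u_i}\vee\sigma(\zeta_1,\dots,\zeta_{i-1})$. Then
$N_i$ is standard normal, independent of $\mathcal G_i$ and
$\mathcal G_{i+1}$-measurable, and $Z_i=F_i^{-1}(\Phi(N_i))$ a.s. In particular
the $N_i$ are i.i.d. They do not depend on $r$.

By \eqref{quant}, the event
$\{\pi_{d_i}\circ T^{u_i}\le1/r,\ |\Delta_i|>\varepsilon_r\}$ has conditional
probability at most $\varepsilon_r$ given $\mathcal G_i$. So the set of $i$ for
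which it holds satisfies \eqref{count}. Call $i$ \emph{bad} if
$|\Delta_i|>\varepsilon_r$, or if $G_r$ fails at $u_i$ or at $u_{i+1}$. By
Step 5, a.s.\ for large $j$ at most $\delta_r\kappa_j$ indices in $I_j$ are bad,
where $\delta_r=13/\log(1/\varepsilon_r)\to0$.

Consider $\sum s(d_i)\Delta_i$ over any initial segment of $I_j$. By \eqref{d},
the indices that are not bad contribute at most $C\varepsilon_rb_{2^j}$ in
absolute value. The bad indices contribute three terms, each at most
$C\sqrt{\delta_r}\,b_{2^j}$ in absolute value for large $j$.
\begin{itemize}
\item The sum of $s(d_i)Z_i$ over the run containing the first index of $I_j$,
if that index is bad. This run has length at most $3\delta_r2^j$, so
\eqref{equi} applies.
\item The sum of $s(d_i)Z_i$ over the other bad indices. Each of their runs
follows an index that is not bad, so they form an admissible set and
\eqref{sparse} applies.
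\item The sum of $s(d_i)\sqrt{v(d_i)}N_i$. Here we use Cauchy--Schwarz,
\eqref{d} and $P\{\sum_{I_j}N_i^2>8\kappa_j\}\le e^{-\kappa_j}$.
\end{itemize}
Letting $r\to\infty$, we see that the sums over initial segments of $I_j$ are
uniformly $o(b_{2^j})$ a.s.

Put $t_i=\sum_{i'<i}s(d_{i'})^2v(d_{i'})$. By adding independent Brownian
bridges, construct a Brownian motion $W$ with
$W(t_{i+1})-W(t_i)=s(d_i)\sqrt{v(d_i)}N_i$. Since $b_{2^j}$ grows geometrically
and $d_i=o(u_i)$, the preceding estimate and \eqref{equi} give
\[
S_n-W(t_i)=o(b_n)\quad\text{a.s.},\qquad u_i\le n<u_{i+1}.
\]

It remains to identify the clock. Let $w(n)=v(\lceil n/k(n)\rceil)$ and fix
$\delta>0$. For $\delta n\le u_{i'}\le n$, \eqref{rv} and \eqref{slow} give
$s(d_{i'})^2\sim s(n)^2d_{i'}/n$ and $v(d_{i'})=w(n)+o(1)$, uniformly. Each
$I_j$ contributes $O(s(2^j)^2)$ to $t_i$, so the earlier blocks contribute
$O(\delta s(n)^2)$. Hence $t_i=s(n)^2(w(n)+o(1))$.

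For every constant $B$ and every sequence $\delta_n\to0$, a.s.
\begin{equation}\label{mod}
\sup\big\{|W(t)-W(t')|:t,t'\le Bs(n)^2,\ |t-t'|\le\delta_ns(n)^2\big\}=o(b_n).
\end{equation}
Indeed, with a fixed $\delta$ in place of $\delta_n$, the supremum exceeds
$\varepsilon b_n$ with probability at most
$2\lceil B/\delta\rceil\exp\{-\varepsilon^2k(n)/(18\delta)\}$. This is summable
along $n=2^j$ for small $\delta$. We have therefore proved that
\begin{equation}\label{clock}
S_n-W(\tau_n)=o(b_n)\ \text{ a.s.}\quad\text{whenever}\quad
0\le\tau_n=s(n)^2(w(n)+o(1)).
\end{equation}
By \eqref{slow}, there is a positive slowly varying $\eta(n)\to0$ with
$\max_{n\le n'\le2n}|w(n')-w(n)|=o(\eta(n))$. Then
$h(n)=s(n)^2(w(n)+\eta(n))/n$ is slowly varying, and \eqref{asip} holds.

\head{Part 3: the limit set.} Continue to assume (a). Put $\tau_n=nh(n)$ and
$W_n(t)=W(t\tau_n)/b_n$ for $0\le t\le1$. Regular variation, \eqref{asip} and
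\eqref{mod} give $\|f_n-W_n\|_\infty\to0$ a.s. The process $W_n$ has the law of
$W/\sqrt{2\gamma_n}$, where $\gamma_n=b_n^2/(2\tau_n)\ge ck(n)$ is slowly
varying. For $\theta>1$ and $n_j=\lceil\theta^j\rceil$ define $\lambda\ge0$ by
\[
\lambda^2=\inf\Big\{y>0:\sum_j\exp(-y\gamma_{n_j})<\infty\Big\}.
\]
By slow variation $\lambda$ does not depend on $\theta$, and it is finite
because $\sum e^{-k_j}<\infty$. By Schilder's theorem \cite{DS}, $W_n$ satisfies
the large deviation principle in $C[0,1]$ with speed $\gamma_n$ and good rate
function $\int_0^1f'^2$.

The large deviation upper bound and the Borel--Cantelli lemma give
$\operatorname{dist}(f_{n_j},\lambda\mathcal K)\to0$ a.s. For
$n_{j-1}<n\le n_j$ and $\rho=n/n_j$ we have
$f_n(t)=(1+o(1))\rho^{-1/2}f_{n_j}(\rho t)$. The map
$f\mapsto\rho^{-1/2}f(\rho\,\cdot)$ sends $\mathcal K$ into itself, so
$\operatorname{dist}(f_n,\lambda\mathcal K)\to0$ a.s.

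Conversely, let $f(0)=0$ and $\int_0^1f'^2<\lambda^2$. Fix
$\varepsilon,\delta\in(0,1)$ and take $\theta=2/\delta$. The large deviation
lower bound gives $\sum_jP\{\|W_{n_j}-f\|_\infty<\varepsilon\}=\infty$. Write
$\tilde f(t)=f(\max(t,\delta))-f(\delta)$. The processes $\tilde W_{n_j}$ are
independent for large $j$, so a.s.\
$\|\tilde W_{n_j}-\tilde f\|_\infty<2\varepsilon$ infinitely often. Functions in
$\lambda\mathcal K$ are bounded by $\lambda\sqrt\delta$ on $[0,\delta]$, whence
\[
\liminf_{n\to\infty}\|f_n-f\|_\infty\le2\varepsilon+2\lambda\sqrt\delta\quad\text{a.s.}
\]
Letting $\varepsilon,\delta\to0$ and using a countable dense set of such $f$, we
obtain (c). Finally, (c) implies $\Lambda=\lambda<\infty$, because
$f_n(1)=S_n/b_n$. This proves Theorem \ref{T2}. \qed

\medskip
We now return to inequality \eqref{bern}.

\head{Application.} \emph{Let $(X_i)$ be strictly stationary and absolutely
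regular, and let it satisfy the hypotheses of Theorem \ref{T1}. Put
$\sigma_n^2=ES_n^2$ and $m(n)=\lceil n/LLn\rceil$. Then (c) holds with
$b_n=\sqrt{2nLLn}$, and on an extended probability space}
\begin{equation}\label{app}
S_n-W\big(n\sigma_{m(n)}^2/m(n)\big)=o\big(\sqrt{nLLn}\big)\quad\text{a.s.}
\end{equation}
\emph{If moreover $\sigma_n^2/n\to\sigma^2$, then
$S_n-W(\sigma^2n)=o(\sqrt{nLLn})$ and $\limsup S_n/\sqrt{2nLLn}=\sigma$ a.s.}

\smallskip
To see this, use \eqref{maxbern} separately for $g_n(t)\le n/2$ and
$g_n(t)>n/2$. For large $n$ and $t>1$ we get
\[
P\{M_n>t\}\le Ce^{-ct^2/n}+Ct^{-4}.
\]
Thus $S_n^2/n$ is uniformly integrable, and $\Lambda<\infty$ by the
Borel--Cantelli lemma. For $\sqrt n\le t\le Kb_n$ and large $n$, the second term
is smaller than the first. So \eqref{a2} holds with $\Gamma_r=D$ and
$k_j=2\log(j+2)$, for which $s(n)^2\sim n$. Uniform integrability gives
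$v(n)=\sigma_n^2/n+o(1)$ in Step 4. Both approximations now follow from
\eqref{slow} and \eqref{clock}, and the value of the upper limit follows from
the LIL for $W$.

\head{Remark.} No tail bound with a subquadratic exponent can replace
\eqref{bern} here. \emph{Let $\psi\ge0$ be non-decreasing with $\psi(y)=o(y^2)$.
There is a bounded, strictly stationary, absolutely regular sequence with
$\sigma_n^2/n\to1$ and}
\[
P\{|S_n|>y\sqrt n\}\le Ce^{-\psi(y)},\qquad n\ge1,\ y\ge0,
\]
\emph{for which $\limsup|S_n|/\sqrt{nLLn}=\infty$ a.s.}

\smallskip
We use the familiar device of adding a coboundary to an i.i.d.\ sequence. Choose
$y_i\ge2^i$, $i\ge1$, growing so fast that $N_i=\lceil\exp(2^{-i}y_i^2)\rceil$
satisfies $N_{i+1}\ge2N_i$ and $N_i\ge y_ie^{\psi(2y_i)}$. For $N_i<j\le2N_i$ put
$x_j=y_i$ and $p_j=2^{-i}/N_i$, so that $\sum p_j=1$.

Consider i.i.d.\ cycles. With probability $p_j4^{-j}$ a cycle has type $j$: it
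rises linearly from $0$ to $x_j2^j$ in $4^j$ steps and returns linearly in $4^j$
steps. With the remaining probability it is one step at height $0$. The mean
length lies in $[1,3]$ and all slopes are at most $1$. Let $Z_n$ be the
stationary height process and $X_n=\epsilon_n+Z_n-Z_{n-1}$, with independent
symmetric signs $\epsilon_n$. This is a bounded function of a stationary,
irreducible, aperiodic countable Markov chain, so it is absolutely regular
\cite[Theorem 3.2]{Br2}.

A given time is covered by a cycle of type $j$ with probability at most $2p_j$.
Also
\[
|Z_n-Z_0|\le\sqrt n\,\max_jx_j2^{-|j-\log_4n|},
\]
where the maximum is over the types covering $0$ and $n$. Since $p_jx_j^2\to0$,
we get $E(Z_n-Z_0)^2=o(n)$ and $\sigma_n^2/n\to1$.

For $y\ge2$, a type in $(N_i,2N_i]$ can make the maximum exceed $y/2$ only if
$2y_i>y$, and at most $2y_i$ types in this range can do so. Hence
\[
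P\{|Z_n-Z_0|>y\sqrt n/2\}\le\sum_{i:\,2y_i>y}8y_i2^{-i}/N_i\le8e^{-\psi(y)} .
\]
Together with Hoeffding's inequality for the signs, this gives the stated tail
bound.

Finally, the height $H$ of a cycle satisfies
\[
E\frac{H^2}{LLH}\ge c\sum_i\frac{2^{-i}y_i^2}{\log N_i}=\infty .
\]
By the Borel--Cantelli lemma, the successive heights have
$\limsup H_\nu/\sqrt{\nu LL\nu}=\infty$ a.s. The $\nu$-th cycle ends at time
$O(\nu)$ and the signs obey the LIL, so $\limsup|S_n|/\sqrt{nLLn}=\infty$ a.s.

\end{document}
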